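\documentclass[11pt,a4paper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{Density without Determinacy or Duality\\
for the Regularized Moment-SOS Hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Henrion's regularized moment-sum-of-squares (SOS) hierarchy rests on a density
theorem: if a measure $\mu$ satisfies the multivariate Carleman condition, then
every polynomial nonnegative on a basic closed semialgebraic set is an
$L^2(\mu)$ limit of elements of the associated quadratic module. We give a short
direct proof, valid in every $L^r(\mu)$ with $1\le r<\infty$. It is based on an
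explicit product of quadratic polynomials and on the Weierstrass theorem. It
uses no separation theorem, no result on the moment problem, no Fourier
transform and no quasi-analytic functions. We also show that the two convergence
theorems originally deduced from the density theorem need additional hypotheses,
and we prove corrected versions.
\end{abstract}

Given $g_1,\ldots,g_m\in\R[x]$ with $x\in\R^n$, let $g_0:=1$ and
\[
K:=\{x\in\R^n: g_j(x)\ge0,\ j=1,\ldots,m\},\qquad
Q(g):=\Big\{\sum_{j=0}^m s_jg_j : s_j\in\Sigma\Big\},
\]
where $\Sigma$ denotes the SOS polynomials. The \emph{quadratic module} $Q(g)$
lies in the cone $P(K)$ of polynomials nonnegative on $K$. The main theorem of
Henrion \cite[Thms.~5 and 6]{H25} says that under the Carleman condition these
cones have the same closure in $L^2(\mu)$, and that the approximation survives
projection on a fixed degree. Nothing is assumed on $K$ or $Q(g)$.

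The proof in \cite{H25} separates a polynomial from $Q(g)$ by a function
$h\in L^2(\mu)$. Its difficult step, that $h\ge0$ whenever
$\int q^2h\,d\mu\ge0$ for all polynomials $q$, is quoted from
\cite[Thm.~2.2]{L13}. That theorem depends on existence and uniqueness in the
multivariate moment problem. It is also stated only for polynomial $h$, under a
stronger growth condition which was later relaxed in \cite{M17}. One can start
instead from the density of polynomials in every $L^r(\mu)$ \cite{BC83,P82,J03}.
The most direct earlier proof of this that we know \cite[Thm.~2.3]{J03} combines
duality, uniqueness of Fourier transforms and a multivariate Denjoy-Carleman
theorem.

Our proof replaces these tools by an observation on the quadratic $1-iu-u^2$.
Its modulus is at most $1$ on $[-1,1]$, and yet it increases at first order
along the positive imaginary axis. Products of rescaled copies can therefore
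stay bounded in $L^r(\mu)$ while tending to infinity at an imaginary point.

Section~\ref{sec:carleman} constructs these products. Section~\ref{sec:poly}
deduces polynomial approximation of continuous functions, and
Section~\ref{sec:qm} completes the proof of the density theorem in full
generality. The remaining sections concern its use in optimization. The
convergence statements \cite[Thms.~7 and 8]{H25} are false as written.
Section~\ref{sec:hierarchy} proves corrected versions, and
Section~\ref{sec:examples} contains the counterexamples.

\section{Carleman Condition}\label{sec:carleman}

\begin{definition}
A finite positive Borel measure $\mu$ on $\R^n$ \emph{satisfies Carleman} if
\[
\sum_{k=1}^\infty\Big(\int x_j^{2k}\,d\mu\Big)^{-1/(2k)}=+\infty,
\qquad j=1,\ldots,n.
\]
\end{definition}

Fix such a measure. Multiplying $\mu$ by a positive constant preserves the
condition, and the zero measure is trivial, so we take $\mu$ to be a probability
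measure. The norm $\|\cdot\|_r$ of $L^r(\mu)$ is then nondecreasing in $r$, so
the terms $1/\|x_j\|_{2k}$ of the series are nonincreasing. Hence none of them
is zero, and polynomials belong to $L^r(\mu)$ for all finite $r$. Grouping the
terms in blocks of length $r$ also gives
\begin{equation}\label{eq:sub}
\sum_{k=1}^\infty \frac1{\|x_j\|_{2rk}}=+\infty,\qquad r=1,2,\ldots
\end{equation}

We use Carleman's classical inequality for positive numbers,
\begin{equation}\label{eq:ineq}
\sum_{k=1}^\infty(b_1\cdots b_k)^{1/k}\le e\sum_{k=1}^\infty b_k .
\end{equation}
To recall its proof, the arithmetic-geometric mean inequality and
$k!\ge((k+1)/e)^k$ bound the $k$-th term on the left by
$\frac{e}{k(k+1)}\sum_{l\le k}l\,b_l$, and
$\sum_{k\ge l}\frac1{k(k+1)}=\frac1l$.

\begin{lemma}\label{lem:key}
Let $t$ be one of the coordinates $x_j$, let $\lambda>0$, and let $r\ge1$ be an
integer. Then $1/(t-i\lambda)$ is an $L^r(\mu)$ limit of complex polynomials
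in $t$.
\end{lemma}

\begin{proof}
If $t=0$ $\mu$-a.e., a constant will do. Otherwise let $M_k:=\|t^k\|_{2r}>0$ and
\begin{equation}\label{eq:product}
b_k:=\frac{M_{k-1}}{2M_k},\qquad
F_N(t):=\prod_{k=1}^N\big(1-ib_kt-b_k^2t^2\big).
\end{equation}
Note that $b_1\cdots b_k=2^{-k}/M_k$. The sequence $(b_k)$ is nonincreasing,
because $M_k^2\le M_{k-1}M_{k+1}$ by Cauchy-Schwarz.

\emph{Step 1: $F_N$ is large at $i\lambda$.}
Since $(b_1\cdots b_k)^{1/k}=1/(2\|t\|_{2rk})$, relations \eqref{eq:sub} and
\eqref{eq:ineq} give $\sum_k b_k=+\infty$. Therefore
\[
F_N(i\lambda)=\prod_{k=1}^N\big(1+b_k\lambda+b_k^2\lambda^2\big)
\longrightarrow+\infty .
\]

\emph{Step 2: $F_N$ is bounded in $L^r(\mu)$.}
For real $u$,
\[
|1-iu-u^2|^2=1-u^2+u^4\le\max\{1,u^4\}.
\]
For real $t$, the indices $l\le N$ with $b_l|t|>1$ form an initial segment
$1,\ldots,k$, possibly empty, and so $|F_N(t)|\le(b_1\cdots b_k\,t^k)^2$.
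Summing over the possible values of $k$,
\[
\|F_N\|_r\le\sum_{k=0}^N(b_1\cdots b_k\,M_k)^2=\sum_{k=0}^N4^{-k}<2 .
\]

\emph{Step 3: division.}
The quotient $q_N(t):=\big(1-F_N(t)/F_N(i\lambda)\big)/(t-i\lambda)$ is a
polynomial, as its numerator vanishes at $i\lambda$. Since
$|t-i\lambda|\ge\lambda$ for real $t$,
\[
\Big\|\frac1{t-i\lambda}-q_N\Big\|_r
\le\frac{\|F_N\|_r}{\lambda F_N(i\lambda)}\longrightarrow0 .\qedhere
\]
\end{proof}

Step 3 is the classical device of M.~Riesz and Mergelyan in weighted
approximation, see \cite[Chs.~V and VI]{K88}. Inequality \eqref{eq:ineq} plays
the same role in the Jacobi matrix proof of univariate determinacy
\cite[Cor.~4.5]{S98}. That argument is specific to $L^2$, whereas approximating
squares in $L^2$ calls for higher exponents. The bound $|1-iu-u^2|\le1$ on
$[-1,1]$ is known in numerical analysis as the stability of Matsuno's scheme. We
have not found the product \eqref{eq:product} in the literature on moments or
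weighted approximation.

\section{Polynomial Density}\label{sec:poly}

A function $f:\R^n\to\R$ has \emph{polynomial growth} if
$|f(x)|\le C(1+x^Tx)^D$ for some positive integers $C,D$.

\begin{theorem}\label{thm:poly}
If $\mu$ satisfies Carleman, then every continuous function $f$ of polynomial
growth is an $L^r(\mu)$ limit of real polynomials, for each $1\le r<\infty$.
\end{theorem}

\begin{proof}
Let $A$ be the space of functions which are, for each $1\le r<\infty$, an
$L^r(\mu)$ limit of real polynomials. It is enough to test integer $r$. If a
sequence in $A$ converges in all these norms, its limit is in $A$. Moreover $A$
is an algebra, since multiplication is continuous from
$L^{2r}(\mu)\times L^{2r}(\mu)$ to $L^r(\mu)$.

Given $\lambda>0$, Lemma~\ref{lem:key} shows that $A$ contains the functions
\[
u_j(x):=\lambda^2\operatorname{Re}\frac1{x_j-i\lambda}
=\frac{x_j}{1+x_j^2/\lambda^2},\qquad j=1,\ldots,n,
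\]
which satisfy $|u_j|\le\min\{\lambda,|x_j|\}$. By the Weierstrass theorem on
$[-\lambda,\lambda]^n$, the function $f(u_1,\ldots,u_n)$ is a uniform limit of
polynomials in $u_1,\ldots,u_n$, so it belongs to $A$. As $\lambda\to\infty$ it
tends pointwise to $f$, and its modulus stays below $C(1+x^Tx)^D$. By dominated
convergence, $f\in A$.
\end{proof}

Bounded continuous functions are dense in $L^r(\mu)$, so we recover the known
density of polynomials in $L^r(\mu)$ \cite{BC83,P82,J03}, whose case $r=2$ is
\cite[Thm.~2]{H25}. Passing from marginals to several variables by H\"older's
inequality goes back to \cite{P82}. The algebra generated by the functions
$1/(x_j\pm i)$ and the polynomials is the setting of \cite{M17}.

\section{SOS and Quadratic Module Density}\label{sec:qm}

We write $f_\pm:=\max\{\pm f,0\}$, and $\one_K$ for the indicator function of
$K$. The continuous function
\begin{equation}\label{eq:G}
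G:=\sum_{j=1}^m\big((g_j)_-\big)^2g_j
\end{equation}
is zero on $K$ and strictly negative outside $K$.

\begin{theorem}\label{thm:qm}
If $\mu$ satisfies Carleman, then for every $p\in\R[x]$ and $1\le r<\infty$,
\[
\inf_{s\in Q(g)}\|p-s\|_r=\|p_-\one_K\|_r .
\]
\end{theorem}

\begin{proof}
Each $s\in Q(g)$ is nonnegative on $K$, so $|p-s|\ge p_-\one_K$. For the
opposite inequality, let $k\ge1$ and write
\[
p_k:=\max\{p,kG\}=\sum_{j=0}^m h_j^2g_j,\qquad
h_0:=\sqrt{(p-kG)_+},\quad h_j:=\sqrt k\,(g_j)_-\quad(j\ge1).
\]
The $h_j$ are continuous with polynomial growth. By Theorem~\ref{thm:poly} they
can be approximated in $L^{3r}(\mu)$ by polynomials $q_j$. H\"older's inequality
\[
\|h_j^2g_j-q_j^2g_j\|_r\le\|h_j-q_j\|_{3r}\,\|h_j+q_j\|_{3r}\,\|g_j\|_{3r}
\]
then puts $p_k$ in the $L^r(\mu)$ closure of $Q(g)$. Finally, $p_k-p=(kG-p)_+$
lies between $0$ and $p_-$, and it tends pointwise to $p_-\one_K$ as
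$k\to\infty$. By dominated convergence, $\|p_k-p\|_r\to\|p_-\one_K\|_r$.
\end{proof}

Let $\Pi_d$ be the orthogonal projection of $L^2(\mu)$ onto $\R[x]_d$, the
polynomials of degree at most $d$. The next statement is
\cite[Thms.~5 and 6]{H25}. For $m=0$ it gives the SOS density results
\cite[Thms.~3 and 4]{H25}.

\begin{corollary}
If $\mu$ satisfies Carleman, then $Q(g)$ and $P(K)$ have the same closure in
$L^2(\mu)$. For all $p\in P(K)\cap\R[x]_d$ and $\varepsilon>0$, some $s\in Q(g)$
satisfies
\[
\|p-\Pi_ds\|_2\le\|p-s\|_2<\varepsilon .
\]
\end{corollary}

\begin{proof}
We have $Q(g)\subset P(K)$, and $p_-\one_K=0$ for $p\in P(K)$. Apply
Theorem~\ref{thm:qm} with $r=2$, and note that $p-\Pi_ds=\Pi_d(p-s)$.
\end{proof}

Approximating square roots is a standard way to compute closures of SOS cones,
see e.g.\ \cite{GK13}. Subtracting a weighted sum of the $g_j$ to correct the
sign of $p$ outside $K$ is familiar from constructive proofs of Putinar's
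theorem \cite{S05,A13}.

\section{The regularized moment-SOS hierarchy}\label{sec:hierarchy}

Let $p\in\R[x]$, $p^*:=\inf_Kp$, and let $2d$ be at least the degrees of $p$ and
of the $g_j$. Denote by $Q(g)_d$ the set of sums $\sum_js_jg_j$ with
$s_j\in\Sigma$ and $\deg(s_jg_j)\le2d$, and by $\delta_d(f)$ the $L^2(\mu)$
distance from a polynomial $f$ to $Q(g)_d$. Theorem~\ref{thm:qm} says that
\begin{equation}\label{eq:delta}
\delta_d(f)\downarrow\|f_-\one_K\|_2\quad\text{as }d\to\infty .
\end{equation}

\subsection{Convergence}

The regularized SOS problem of \cite{H25} has value
\[
v_d^*(\varepsilon):=\sup\{v\in\R:\ \|p-v-s\|_2\le\varepsilon
\text{ for some }s\in Q(g)_d\}.
\]
Assumption 1 of \cite{H25} asks that $K$ have an interior point, and that the
Carleman probability measure $\mu$ have a continuous density bounded away from
zero on a neighborhood of $K$. Under this assumption, \cite[Thm.~7]{H25} asserts
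that $v_d^*(\varepsilon_d)\to p^*$ whenever $\varepsilon_d\downarrow0$. Two
changes are necessary. The tolerances must not decrease too fast, and $p^*$ must
be replaced by the $\mu$-essential infimum $p^*_\mu$ of $p$ on $K$.

\begin{theorem}\label{thm:conv}
Let $\mu$ satisfy Carleman, with $\mu(K)>0$. There is a positive sequence
$\tau_d\downarrow0$, depending only on $\mu$ and $g$, such that
$v_d^*(\varepsilon_d)\to p^*_\mu$ for every $p\in\R[x]$ and every sequence
$\varepsilon_d\to0$ with $\varepsilon_d\ge\tau_d$.
\end{theorem}

\begin{proof}
Let $B_k$ be the compact set of polynomials of degree at most $k$, with
coefficients in $[-k,k]$, which are nonnegative $\mu$-a.e.\ on $K$. By
\eqref{eq:delta} and Dini's theorem, the continuous functions $\delta_d$ tend to
zero uniformly on $B_k$. Choose $D_1<D_2<\cdots$ with $\delta_{D_k}<1/k$ on
$B_k$. Let $\tau_d:=1/k$ for $D_k\le d<D_{k+1}$, and $\tau_d:=1$ for $d<D_1$.

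\emph{Upper limit.} If $v>p^*_\mu$, then
$\delta_d(p-v')\ge\|(p-v)_-\one_K\|_2>0$ for all $v'\ge v$ and all $d$. Hence
$v_d^*(\varepsilon_d)\le v$ for large $d$.

\emph{Lower limit.} If $v<p^*_\mu$, then $p-v\in B_k$ for large $k$. Hence
$\delta_d(p-v)<\tau_d\le\varepsilon_d$ and $v_d^*(\varepsilon_d)\ge v$ for
large $d$.
\end{proof}

By continuity of $p$, we have $p^*_\mu=p^*$ if all nonempty relatively open
subsets of $K$ have positive measure. This holds under Assumption 1 when $K$ is
the closure of its interior.

\subsection{Penalized lower bounds}

Suppose that $K$ is compact and nonempty, and that constants $c_{2d}\ge1$
satisfy the Bernstein-Markov inequality
\begin{equation}\label{eq:bm}
\sup_K|q|\le c_{2d}\|q\|_2,\qquad q\in\R[x]_{2d}.
\end{equation}
The penalized SOS problem of \cite{H25} has value
\[
\hat v_d^*:=\sup_{v\in\R}\big(v-c_{2d}\,\delta_d(p-v)\big).
\]
According to \cite[Thm.~8]{H25}, Assumption 1 and \eqref{eq:bm} imply
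$\hat v^*_d\uparrow p^*$. This can fail even with the best constants, see
Section~\ref{ex:mixture}. We prove convergence for compactly supported measures.

\begin{theorem}\label{thm:pen}
Under \eqref{eq:bm}, $\hat v^*_d\le p^*$. If in addition $\mu$ has compact
support and $c_{2d}^{1/d}\to1$, then $\hat v^*_d\to p^*$, and so
$\max_{l\le d}\hat v^*_l\uparrow p^*$.
\end{theorem}

\begin{proof}
For $s\in Q(g)_d$ we have $p-v\ge p-v-s\ge-c_{2d}\|p-v-s\|_2$ on $K$, whence
$\hat v_d^*\le p^*$.

Fix $v<p^*$ and a closed cube $B$ containing the support of $\mu$. With $G$ as
in \eqref{eq:G}, the open sets $\{p-v-kG>0\}$ increase with $k$ and cover
$\R^n$, so one of them contains $B$. Approximating $\sqrt k\,(g_j)_-$ uniformly
on $B$, we find polynomials $q_j$ such that $f:=p-v-\sum_{j\ge1}q_j^2g_j$ is
strictly positive on $B$. Write $f=a(1-u)$ with $a:=\max_Bf$, so that
$0\le u\le\theta<1$ on $B$ for some $\theta$. If $T_N$ is the Taylor polynomial
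of degree $N$ of $\sqrt{1-z}$ at $0$, then $f-aT_N(u)^2=O(\theta^N)$ uniformly
on $B$. As $T_N(u)$ has degree $O(N)$, the distance $\delta_d(p-v)$ decays
geometrically in $d$. Thus $c_{2d}\delta_d(p-v)\to0$ and
$\liminf_d\hat v^*_d\ge v$.
\end{proof}

The computations in \cite[Secs.~6.3 and 6.4]{H25} use arcsine measures with
$c_{2d}=O(d)$, so Theorem~\ref{thm:pen} proves the convergence observed there.

\section{Examples}\label{sec:examples}

All three examples satisfy Assumption 1 of \cite{H25}.

\subsection{Isolated point}

Take $g_1(x)=x^2(x-1)(2-x)$, $p(x)=x$ and the standard Gaussian measure on $\R$.
Then $K=\{0\}\cup[1,2]$ and $p^*=0$. By Theorem~\ref{thm:conv},
$v_d^*(\tau_d+1/d)\to p^*_\mu=1$.

\subsection{Prestel and Delzell}\label{ex:pd}

Take $g=(x_1-\frac12,\ x_2-\frac12,\ 1-x_1x_2)$ and $p=\frac{17}4-x_1^2-x_2^2$,
so that $K$ is compact and $p^*=0$. Let $\mu$ be the standard Gaussian measure
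$\gamma$ on $\R^2$. We need three standard facts, cf.\ \cite[Ex.~6.3.1]{PD01}
and \cite{PS01}:
\begin{equation}\label{eq:facts}
Q(g)\cap\R[x]_{2d}=Q(g)_d,\qquad
p-v\notin Q(g)\ \text{ for all }v\in\R,\qquad
Q(g)_d\text{ is closed}.
\end{equation}
Indeed, in the graded lexicographic order, the leading exponents of nonzero
terms $s_jg_j$ are congruent modulo $2$ to $(0,0)$, $(1,0)$, $(0,1)$, $(1,1)$
for $j=0,1,2,3$. They cannot cancel, which gives the first fact. The leading
term $-x_1^2$ of $p-v$ would have to be that of $s_0$, which gives the second.
For the third, integration over a disc on which all $g_j$ are positive bounds
the Gram matrices of the $s_j$ along any convergent sequence in $Q(g)_d$.

By \eqref{eq:facts}, we can choose $\varepsilon_d\downarrow0$ with
$0<\varepsilon_d<\delta_d(p+d)$. Nonnegative constants belong to $Q(g)_d$, so
$\delta_d(p-v)\ge\delta_d(p+d)$ for $v\ge-d$. Hence
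$v^*_d(\varepsilon_d)\le-d\to-\infty$, contrary to \cite[Thm.~7]{H25}.

\subsection{Gaussian mixture}\label{ex:mixture}

Keep the data of Section~\ref{ex:pd}. Let $\rho_N>0$ be the $L^2(\gamma)$
distance from $p+1$ to $Q(g)_N$, and let $\gamma_R$ be the image of $\gamma$
under $x\mapsto Rx$.

\emph{Step 1: a wide Gaussian makes high degrees useless.}
Fix $d\ge N\ge1$. We claim that for all large $R$, the distance from $p+1$ to
$Q(g)_d$ in $L^2(\gamma+R^{-4N-1}\gamma_R)$ is at least $\rho_N/2$. Otherwise,
along a sequence $R\to\infty$, there are residuals $w_R\in p+1-Q(g)_d$ of
smaller norm. A subsequence converges in $\R[x]_{2d}$ to some $w$ with
$\|w\|_{L^2(\gamma)}\le\rho_N/2$. Since
$\|w_R(R\,\cdot)\|_{L^2(\gamma)}=O(R^{2N+1/2})$, the coefficient of $x^\alpha$
in $w_R$ is $O(R^{2N+1/2-|\alpha|})$, so $\deg w\le2N$. Then $p+1-w\in Q(g)_N$
by \eqref{eq:facts}, against the definition of $\rho_N$.

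\emph{Step 2: the measure.}
Let $\omega$ be the standard Gaussian measure in a third variable $z$. Let
$\kappa_d$ be the maximum of $q(0)$ over $q\in\R[z]_{2d}$ with
$\|q\|_{L^2(\omega)}=1$. Expanding in Hermite polynomials gives
$\kappa_d^2=\sum_{l=0}^d4^{-l}\binom{2l}{l}\to\infty$.

Starting from $\nu_0:=\gamma$, we define $\nu_k:=\nu_{k-1}+\sigma_k$ with
$\sigma_k:=R_k^{-4N_k-1}\gamma_{R_k}$, choosing in turn:
\begin{itemize}
\item $N_k$, increasing with $k$, such that the first $N_k$ terms of each
Carleman series of the finite Gaussian mixture $\nu_{k-1}$ sum to at least $k$;
\item $d_k\ge N_k$ such that $\kappa_{d_k}\rho_{N_k}\ge k$;
\item $R_k\ge1$ so large that Step 1 applies to $(d_k,N_k)$, and that all
moments of $\sigma_k$ of orders $0,\ldots,2N_k$ are at most $2^{-k}$.
\end{itemize}
The measure $\nu:=\gamma+\sum_k\sigma_k$ has mass at most $2$ and a positive
continuous density. Its even marginal moments up to order $2N_k$ exceed those of
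$\nu_{k-1}$ by at most $1$, so they are at most twice as large. Its Carleman
series are therefore at least $k/2$ for every $k$. Hence
$\mu:=(\nu\otimes\omega)/\nu(\R^2)$ satisfies Assumption 1 for the set
$K':=K\times[-1,1]$, described by $g':=(g,1-z^2)$. The minimum of $p$ on $K'$ is
still $0$. Constants satisfying \eqref{eq:bm} on $K'$ exist, and testing
polynomials in $z$ shows that any such constants obey $c_{2d}\ge\kappa_d$.

\emph{Step 3: no convergence.}
Let $d=d_k$, $v\ge-1$, $s\in Q(g')_d$ and $w:=p-v-s$. A bar denotes the average
over $z\in[-1,1]$ with respect to $\omega$. Averaging Gram matrices shows that
$\bar s+v+1\in Q(g)_d$. By Step 1, Cauchy-Schwarz and $\omega([-1,1])>\frac12$,
\[
\rho_{N_k}/2\le\|\bar w\|_{L^2(\nu)}\le2\|w\|_{L^2(\mu)},
\qquad\text{so}\qquad c_{2d}\|w\|_{L^2(\mu)}\ge k/4 .
\]
On $K'$ we have $w\le p-v\le4-v$. Thus, for large $k$,
\[
v\le4+\mu(K')^{-1/2}\|w\|_{L^2(\mu)}\le4+\tfrac12c_{2d}\|w\|_{L^2(\mu)},
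\]
and $v-c_{2d}\|w\|_{L^2(\mu)}\le4-k/8\le-1$. For $v<-1$ the penalized objective
is trivially below $-1$. So $\hat v^*_{d_k}\le-1<p^*$ for all large $k$,
contrary to \cite[Thm.~8]{H25}.

\end{document}
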